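# A Short Proof of the Uniqueness Theorem for the SVM Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Burges–Crisp theorem on uniqueness of the support vector solution. One identity writes the excess cost of any competing hyperplane as a sum of non-negative terms, and every part of the theorem follows by asking when these terms vanish. The same argument covers classification and regression, with individual penalties and any exponent $p\ge 1$. It also identifies the degenerate data sets that the original statements for $p>1$ must exclude, and shows that for $p=1$ the primal and dual classification solutions cannot both be non-unique.

## 1 Introduction

Training a support vector machine (SVM) is a convex problem, but it need not have a unique solution, because the threshold $b$ is not penalized. Burges and Crisp [1] characterized the failure of uniqueness by a balance between the penalties of the two classes. Their proof has five parts: strict convexity for $p>1$, differentiation along a segment of solutions to fix $w$, construction of new slack variables for sufficiency, a perturbation argument for necessity, and a closing computation with the Lagrange multipliers. We show that one identity, together with that closing computation read as an equivalence, proves the whole theorem.

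The ingredients are classical. Describing all solutions of a convex program through a single multiplier vector is the idea of [2, Theorem 28.1]. It underlies the interval of thresholds used in LIBSVM [3], and uniqueness results for sphere-based classifiers [4], [5]. We do not assume any of these results. The criterion of [1] is restated in [6], and its authors return to the subject in [7].¹

Both problems studied below amount to minimizing a function of the form

$$F(w,b)=\tfrac12\|w\|^2+\sum_{i=1}^{l}c_i(u_i),\qquad u_i=m_i-y_i(w\cdot x_i+b). \tag{1}$$

Here $w$ and the $x_i$ lie in a real inner product space of any dimension, $y_i=\pm1$, $m_i\in\mathbb R$, and each $c_i:\mathbb R\to\mathbb R$ is convex. Support vectors are defined through the Karush–Kuhn–Tucker (KKT) conditions, which we recall in the following form (see [2, §23], or [8] for kernel methods).

**Theorem 1:** If $(w,b)$ minimizes (1), then there are numbers $\alpha_i$, each the slope of a supporting line to the graph of $c_i$ at $u_i$, such that

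$$w=\sum_i\alpha_iy_ix_i,\qquad \sum_i\alpha_iy_i=0. \tag{2}$$

We call any such $\alpha$ a *multiplier vector*, and call $x_i$ a *support vector* if $\alpha_i>0$. Theorem 1 is the only background result we use. It is also assumed in [1], and it says nothing about uniqueness. For differentiable costs it is just the equation $\nabla F=0$, and a footnote gives the general proof.²

## 2 The Case of Classification

For constants $p\ge1$ and $C_i>0$, the soft-margin problem is

$$\text{minimize }\ \tfrac12\|w\|^2+\sum_iC_i\xi_i^p\quad\text{subject to}\quad y_i(w\cdot x_i+b)\ge1-\xi_i,\quad \xi_i\ge0. \tag{3}$$

Write $s_+=\max(s,0)$ and $u_i=1-y_i(w\cdot x_i+b)$. Given $(w,b)$, the unique best slacks are $\xi_i=(u_i)_+$. So (3) is problem (1) with $m_i=1$ and $c_i(s)=C_is_+^p$, and the slope condition in Theorem 1 takes its familiar form:

$$p>1:\qquad \alpha_i=pC_i(u_i)_+^{p-1}; \tag{4}$$

$$p=1:\qquad 0\le\alpha_i\le C_i,\qquad \alpha_i=0\ \text{ if } u_i<0,\qquad \alpha_i=C_i\ \text{ if } u_i>0. \tag{5}$$

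Fix any solution $(w,b)$ and any multiplier vector $\alpha$ for it. As in [1], sort by label the points that violate the margin and the points that lie on it:

$$\begin{aligned}\mathcal N_1&=\{i: y_i=1,\ u_i>0\}, &\quad \mathcal N_2&=\{i: y_i=-1,\ u_i>0\},\\ \mathcal N_3&=\{i: y_i=1,\ u_i=0\}, &\quad \mathcal N_4&=\{i: y_i=-1,\ u_i=0\}.\end{aligned} \tag{6}$$

**Theorem 2 (Burges and Crisp):** All solutions of (3) have the same $w$. For $p>1$ the solution is unique, provided both labels occur. For $p=1$ it is non-unique exactly when one or both of the following hold:

$$\sum_{i\in\mathcal N_2\cup\mathcal N_4}C_i=\sum_{i\in\mathcal N_1}C_i, \tag{7}$$

$$\sum_{i\in\mathcal N_1\cup\mathcal N_3}C_i=\sum_{i\in\mathcal N_2}C_i. \tag{8}$$

In that event every support vector has $\alpha_i=C_i$. Under (7) no support vector lies in $\mathcal N_3$, and under (8) none lies in $\mathcal N_4$.

**Proof:** Let $g_i(h)=c_i(u_i+h)-c_i(u_i)-\alpha_ih\ge0$ be the height of the graph of $c_i$ above its supporting line. Moving to $(w+v,\,b+\delta)$ changes $u_i$ by $h_i=-y_i(v\cdot x_i+\delta)$. By (2) we have $\sum_i\alpha_ih_i=-w\cdot v$, which cancels the cross term of $\frac12\|w+v\|^2$. Thus

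$$F(w+v,\,b+\delta)-F(w,b)=\tfrac12\|v\|^2+\sum_ig_i(h_i). \tag{9}$$

Hence *the new point is a solution if and only if $v=0$ and $g_i(-y_i\delta)=0$ for every $i$.*

Let $p>1$. If some $u_i>0$, the tangent at $u_i$ meets the graph of $C_is_+^p$ nowhere else, which forces $\delta=0$. Otherwise $\alpha=0$ by (4), so $w=0$ and $y_ib\ge1$ for all $i$, and only one label occurs.

Let $p=1$ and $\delta>0$. Then $g_i(-y_i\delta)$ equals $\alpha_i\delta$ on $\mathcal N_3$ and $(C_i-\alpha_i)\delta$ on $\mathcal N_4$. For every other $i$ it vanishes when $\delta$ is small, since $c_i$ is linear near $u_i\neq0$. So a solution with a larger threshold exists if and only if

$$\alpha_i=0\ \text{ on }\mathcal N_3\qquad\text{and}\qquad\alpha_i=C_i\ \text{ on }\mathcal N_4. \tag{10}$$

By (2) and (5),

$$\sum_{i\in\mathcal N_1}C_i\ \le\ \sum_{y_i=1}\alpha_i\ =\ \sum_{y_i=-1}\alpha_i\ \le\ \sum_{i\in\mathcal N_2\cup\mathcal N_4}C_i, \tag{11}$$

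and the two halves of (10) are precisely the conditions for equality in the two inequalities. So (10) is equivalent to (7). Also, (10) and (5) give $\alpha_i\in\{0,C_i\}$ for all $i$, with no support vector in $\mathcal N_3$. The case $\delta<0$ is the same with the two classes exchanged, which turns (7) into (8) and $\mathcal N_3$ into $\mathcal N_4$. $\square$

The proviso that both labels occur is not stated in [1], but it is necessary. If all labels equal $y$, then every $(0,b)$ with $yb\ge1$ has cost zero. The appeal to strict convexity in [1] misses this because $b$ does not appear in the objective of (3).

The corollary in [1] follows at once, and we can add uniqueness of the dual solution.

*Corollary:* Let $p=1$, and suppose the solution is not unique. Then the dual solution is unique, its set $\mathcal S$ of support vector indices satisfies $\sum_{i\in\mathcal S}C_iy_i=0$, and some primal solution has $\xi_i>0$ for all $i\in\mathcal S$.

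**Proof:** By symmetry assume (7). The dual solutions are the multiplier vectors of $(w,b)$.³ By (5) and (10), each of them equals $C_i$ on $\mathcal S=\mathcal N_1\cup\mathcal N_2\cup\mathcal N_4$ and vanishes elsewhere. This gives uniqueness, and (2) gives the sum. For small $\delta>0$, the solution $(w,b+\delta)$ has positive slack throughout $\mathcal S$. $\square$

In particular, the fourth possibility listed in the introduction of [1], that the primal and dual solutions are both non-unique, does not occur for this problem.

## 3 The Case of Regression

Now each $x_i$ has a real target $t_i$, a tolerance $\epsilon_i>0$, and penalties $C_i,C_i^*>0$. Put $f_i=t_i-w\cdot x_i-b$. With the slacks eliminated as before, the problem is to minimize

$$\tfrac12\|w\|^2+\sum_i\Big(C_i(f_i-\epsilon_i)_+^p+C_i^*(-f_i-\epsilon_i)_+^p\Big). \tag{12}$$

This is (1) with two copies of each $x_i$. The positive copy has label $1$, constant $m=t_i-\epsilon_i$ and penalty $C_i$. The negative copy has label $-1$, constant $m=-t_i-\epsilon_i$ and penalty $C_i^*$. Call their multipliers $\beta_i$ and $\beta_i^*$, so that $x_i$ is a support vector when either is positive. For a given solution, let $\mathcal M_1,\mathcal M_2,\mathcal M_3,\mathcal M_4$ be the index sets on which $f_i>\epsilon_i$, $f_i=\epsilon_i$, $f_i=-\epsilon_i$ and $f_i<-\epsilon_i$, respectively.

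**Theorem 3 (Burges and Crisp, corrected for $p>1$):** All minimizers of (12) have the same $w$. For $p>1$ the solution is non-unique exactly when

$$\max_i(t_i-\epsilon_i)<\min_i(t_i+\epsilon_i). \tag{13}$$

For $p=1$ it is non-unique exactly when one or both of the following hold:

$$\sum_{i\in\mathcal M_1\cup\mathcal M_2}C_i=\sum_{i\in\mathcal M_4}C_i^*, \tag{14}$$

$$\sum_{i\in\mathcal M_3\cup\mathcal M_4}C_i^*=\sum_{i\in\mathcal M_1}C_i. \tag{15}$$

In that event every support vector has $\beta_i=C_i$ or $\beta_i^*=C_i^*$. Under (14) no support vector lies in $\mathcal M_3$, and under (15) none lies in $\mathcal M_2$.

**Proof:** The proof of Theorem 2 used $m_i=1$ only to conclude, for $p>1$, that a single label occurs. Everything else applies to the doubled data.

For $p>1$, it shows that a non-unique solution has $w=0$ and no positive slack, and hence cost zero. The points of cost zero are the $(0,b)$ with $\max_i(t_i-\epsilon_i)\le b\le\min_i(t_i+\epsilon_i)$. All such points are solutions, and there is more than one exactly when (13) holds.

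For $p=1$, the sets $\mathcal N_1,\mathcal N_3$ consist of the positive copies of $\mathcal M_1,\mathcal M_2$, and the sets $\mathcal N_2,\mathcal N_4$ of the negative copies of $\mathcal M_4,\mathcal M_3$. So (7) becomes (15), and (8) becomes (14), and under either every nonzero multiplier is at its upper bound. Under (15) we get $\beta_i=0$ on $\mathcal M_2$. There $-f_i-\epsilon_i=-2\epsilon_i<0$, so $\beta_i^*=0$ too by (5). The argument for (14) and $\mathcal M_3$ is symmetric. $\square$

Condition (13) says that some constant function fits every target strictly within its tolerance. This situation is given as an example in [1], but is not excluded from the claim made there for $p>1$.

## 4 Finding $b$ from the Multipliers

Identity (9) also yields all optimal thresholds. Consider classification with $p=1$, and put $r_i=y_i-w\cdot x_i$. At threshold $b'$, the quantity $u_i$ becomes $u_i'=y_i(r_i-b')$. Since $c_i(u_i)=\alpha_iu_i$ by (5),

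$$g_i(u_i'-u_i)=(C_i-\alpha_i)(u_i')_++\alpha_i(-u_i')_+ .$$

So $b'$ is optimal exactly when $u_i'\le0$ wherever $\alpha_i<C_i$, and $u_i'\ge0$ wherever $\alpha_i>0$. Let $L$ index the positive points with $\alpha_i<C_i$ and the negative points with $\alpha_i>0$, and define $U$ in the same way with the labels exchanged. The optimal thresholds are then given by

$$\max_{i\in L}r_i\ \le\ b'\ \le\ \min_{i\in U}r_i, \tag{16}$$

where an empty index set imposes no bound. This recovers the interval used in [3]. When every support vector is at bound, its endpoints are the two classification formulas in Section 4 of [1].

## 5 Discussion

The simplification comes from using the multipliers at the start. In the original objective, moving the hyperplane raises some costs and lowers others, so these changes must be tracked and balanced. Once the supporting lines are subtracted, no term can decrease, and each training point can be examined alone. Uniqueness of $w$, the case $p>1$, necessity and sufficiency all come from (9). The assertions about support vectors need no further argument, because they appear as the intermediate condition (10). The proof needs no general uniqueness theorem, no convexity of the solution set, no explicit step size and no feasibility check for new slacks.

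Identity (9) holds for arbitrary convex costs $c_i$. In that generality $w$ is still unique, and $b$ can move exactly as far as every cost continues to coincide with its supporting line.

## Footnotes

¹ We have not been able to consult [7]. Our step-by-step comparisons are with the proof in [1].

² This is the standard steepest descent argument. As each $\alpha_i$ ranges over the compact interval of supporting slopes of $c_i$ at $u_i$, the vectors $\big(w-\sum_i\alpha_iy_ix_i,\ -\sum_i\alpha_iy_i\big)$ form a compact convex set $G$. Differentiating (1) term by term, the one-sided derivative of $F$ in a direction $d$ is $\max_{z\in G}z\cdot d$. The shortest vector $z_0\in G$ satisfies $z\cdot z_0\ge\|z_0\|^2$ for all $z\in G$, so the derivative in the direction $-z_0$ is at most $-\|z_0\|^2$. At a minimum this forces $z_0=0$, which is (2).

³ This standard fact can be checked directly. The dual maximizes $D(a)=\sum_ia_i-\frac12\|w_a\|^2$, where $w_a=\sum_ia_iy_ix_i$, subject to $0\le a_i\le C_i$ and $\sum_ia_iy_i=0$. For such $a$,
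$$F(w,b)-D(a)=\tfrac12\|w-w_a\|^2+\sum_i\big(C_i(u_i)_+-a_iu_i\big).$$
Every term is non-negative, and all vanish exactly when $a$ satisfies (2) and (5). By Theorem 1, some $a$ does.
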